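# Two stocks against nature: optimal harvesting policies need not be computable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermon, Conrad, Gomes and Selman proved that a single renewable stock, harvested against an adversarial nature, is optimally managed by two thresholds per period. They proposed extending this to several stocks. We show that no computable description of exactly optimal policies survives the step from one stock to two. For every rational discount factor in $(10/11,1)$ we construct two areas that each satisfy the hypotheses of their theorem, pay separate set-up costs, and share only the weather. Over an infinite horizon, no optimal policy for this pair is computable. Over a finite horizon, finding an optimal first harvest is PSPACE-hard for two areas and takes polynomial time for one.

With more areas the obstruction reaches other models. For six areas with capped linear growth and constant marginal cost, it is undecidable whether any profit can be guaranteed. For eight areas with one joint set-up cost, every optimal policy can have an undecidable harvest region.

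## 1 Introduction

The manager of a renewable resource must decide how much to take each year without knowing how well the remainder will grow. When every harvest carries a set-up cost, the classical answer comes from inventory control [17]: wait until the stock exceeds a level $s$, then cut it to a level $S$. Jaquette [9] and Reed [15] established such $(S-s)$ rules under an expected value criterion.

Ermon, Conrad, Gomes and Selman [5] established them for a *game against nature*, in which the weather is chosen by an adversary. They applied the result to one regulatory area of the Pacific halibut fishery. Their policy closes the area periodically, so they point out that it would have to be combined with a rotation among areas. They also propose a multidimensional theory modelled on the $(\sigma,S)$ policies of multi-item inventory control [10, 11].

The simplest multidimensional case looks harmless. Take two areas with no migration, no common quota and no common cost. If the weather is independent from year to year and the manager maximizes expected profit, the problem splits into two one-area problems. It also splits if an adversary picks the weather of each area separately. What remains is an adversary who must pick one weather for both.

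We show that this case is already undecidable. In all our examples the data are stationary, piecewise linear and rational, and each area satisfies the hypotheses of [5, Theorem 1]. The discount factor can be any rational in $(10/11,1)$, including the value $1/1.05$ used for halibut.

- There is a fixed two-area fishery with separate set-up costs for which no optimal infinite-horizon policy is computable or has semialgebraic harvest regions (Theorem 1).
- With the horizon given in unary, finding an optimal first action takes polynomial time for one area and is PSPACE-hard for two (Theorem 2).
- With six areas, capped linear growth and constant marginal cost, no algorithm approximates the infinite-horizon guaranteed profit within any factor. With eight areas, optimal policies can be non-computable both in that model and under a joint set-up cost, which is the setting of $(\sigma,S)$ policies (Theorem 3).

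Undecidability is known for other control problems, including partially observed MDPs [13] and planar piecewise affine dynamics [12]. It is also known for robust MDPs in which nature commits once to a transition law from a non-rectangular set [1]. Halman and Nannicini [7] show that two-dimensional dynamic programs are hard to approximate when costs are given by oracles. Closest in spirit are Minkowski games [16], which simulate counter machines in a dimension that grows with the machine.

These results do not cover the harvesting model. Here the state is fully observed and each stock evolves by its own increasing concave law. Nature may use any weather at any time, and the manager may leave any amount up to the current stock. Every rule of a simulation must therefore be enforced through profit alone.

We borrow several standard devices. Counters are stored as exponents, following Minsky [14]. Claims about them are challenged by an opponent, as in weighted timed games [4]. In Section 5, control states are stored in extra coordinates, following Hopcroft and Pansiot [8], and bounded quantities are kept in complementary pairs, as in [2].

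## 2 MDP Formulation

A *fishery* has $d$ areas and a finite set $W$ of weathers. In each year $n=0,1,\dots$ the manager observes the stocks $x\in[0,m]^d$ and chooses escapements $z$ with $0\le z\le x$. Area $i$ is *opened* if $z_i<x_i$. Nature then chooses $w\in W$, and the next stocks are
$$x_i'=f_i(z_i,w),\qquad i=1,\dots,d .$$

### 2.1 Resource Economics

Harvesting area $i$ from $x_i$ to $z_i$ earns $R_i(x_i)-R_i(z_i)$. Here $R_i(0)=0$, and $R_i'$ is the price minus the marginal cost. Under *separate set-up costs* the manager pays $K>0$ for each opened area. Under a *joint set-up cost* the manager pays $K$ once in each year with a harvest. Costs are separate unless stated otherwise. We write $\pi(x,z)$ for the year's net profit. Throughout, the discount factor $\alpha$ is a fixed rational in $(10/11,1)$.

We call a fishery *regular* if its data are rational, its functions are continuous and piecewise linear, and for every $i$:

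- each $f_i(\cdot,w)$ is nondecreasing and concave, with $f_i(0,w)=0$;
- $R_i$ is nondecreasing and convex, and
$$\tau_i:=mR_i'(m)-R_i(m)<K\,\frac{1-\alpha}{\alpha}.\tag{1}$$

Inequality (1) is condition (8) of [5]. By Theorem 1 of that paper, each area of a regular fishery, taken alone, has an optimal $(S-s)$ policy at every finite horizon. As inputs to algorithms, functions are given by their breakpoints and the values there.

## 3 Main Results

### 3.1 Minimax Dynamic Programming

The profit that can be guaranteed over $N$ years satisfies $C_0=0$ and
$$C_N(x)=\max_{0\le z\le x}\Big[\pi(x,z)+\alpha\min_{w\in W}C_{N-1}(f(z,w))\Big].\tag{2}$$
We may maximize first over the set of areas paid for and then over their escapements. This shows that the maximum is attained and that continuity is preserved. The operator is a contraction, and its fixed point $C_\infty$ is the infinite-horizon value (see [3]).

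We call the bracket in (2) the *value of the action* $z$. It is the most that the manager can guarantee after starting with $z$, and some continuation attains this guarantee. As in [5], an optimal policy must be optimal from every initial state. Statements about what a policy does at a state refer to its first year.

### 3.2 Preliminaries on Register Games

**Definition 1.** A *register game* has nodes $q\in\{1,\dots,k\}$. For each node $q$ and sign $b=\pm1$ it has a closed interval $I_{q,b}\subseteq[0,1]$, possibly empty, and a finite set of edges $(q',\lambda,c)$. All numbers are rational, and each edge satisfies
$$\tfrac9{10}\le\lambda\le\tfrac{11}{10},\qquad 0\le c\le1,\qquad \lambda I_{q,b}+c\subseteq[0,1].$$
At position $(q,t)$, with $t\in[0,1]$, the manager chooses $b$ and loses if $t\notin I_{q,b}$. Otherwise nature chooses an edge of $(q,b)$, and play moves to $(q',\lambda t+c)$. The manager wins if there is no such edge, or if play lasts forever.

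A choice is *winning* if it begins a winning strategy. Losses occur in finite time, so the game is determined: after any other choice, nature can force a loss.

A two-counter machine has increment instructions, halting instructions, and tests of the form "if counter $j$ is positive, decrement it and go to $\ell'$, otherwise go to $\ell''$". We use two classical facts.

- There are disjoint recursively enumerable sets $E_+,E_-$ such that no decidable set contains one and avoids the other [18]. In particular, neither is decidable.
- For these sets there are two-counter machines $M_+,M_-$ such that $M_\pm$, started with counters $(2^n,0)$, halts exactly when $n\in E_\pm$ [14].

**Lemma 1.** *Let $t_n=(10/11)^{2^n}$. There is a register game with nodes $q_+,q_-$ such that the manager wins from $(q_\pm,t_n)$ if and only if $n\notin E_\pm$.*

*Proof.* Put $\rho_1=11/10$ and $\rho_2=13/12$, and encode counters $(n_1,n_2)$ by $t=\rho_1^{-n_1}\rho_2^{-n_2}$. The primes 11 and 13 show that integer exponents are determined by $t$. In this proof all edges have $c=0$, and intervals are $[0,1]$ unless specified.

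We first build three checking nodes.

- At $D_j$, for $j=1,2$, choice $-1$ has interval $\{1\}$ and no edges. Choice $+1$ has interval $[0,1/\rho_j]$ and an edge back to $D_j$ that multiplies $t$ by $\rho_j$.
- At $D_{12}$, choice $+1$ has interval $[0,1/\rho_1]$ and an edge back to $D_{12}$ that multiplies $t$ by $\rho_1$. Choice $-1$ leads to $D_2$ with $t$ unchanged.

A positive $t$ can be multiplied only finitely often. So for $t>0$ the manager wins at $D_j$ exactly when $t$ is a nonnegative integer power of $1/\rho_j$. The manager wins at $D_{12}$ exactly when $t$ encodes two nonnegative integers.

Now give each instruction of $M_+$ and $M_-$ a node.

- At a halting node, both intervals are empty.
- At an increment of counter $j$, both choices divide $t$ by $\rho_j$ and lead to the next instruction.
- At a test of counter $j$, choice $+1$ claims that the counter is positive. It has interval $[0,1/\rho_j]$ and two edges multiplying $t$ by $\rho_j$, one to $\ell'$ and one to $D_{12}$. Choice $-1$ claims that the counter is zero. It has two edges leaving $t$ unchanged, one to $\ell''$ and one to $D_{3-j}$.

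A true claim passes both its interval and its check. A false claim fails one of them. Hence the manager wins exactly when the machine runs forever. Let $q_\pm$ be the initial instruction of $M_\pm$. $\square$

### 3.3 Simulation by a Rotation of Two Areas

We now turn the choice of a sign into the choice of which area to open. Put
$$\eta=\min\{1-\alpha,\ \tfrac{11}{10}\alpha-1\},\qquad K=\eta/16,$$
and define the reference profits
$$\Gamma_\infty=\frac{2-K}{1-\alpha},\qquad \Gamma_N=(2-K)\sum_{n=0}^{N-2}\alpha^n+(8-2K)\alpha^{N-1}.$$

**Lemma 2.** *From a register game with $k$ nodes one can compute in polynomial time a regular two-area fishery and states $x(q,t)$, given by rational piecewise linear functions of $t$, with the following property. At $x(q,t)$ there is an action $z^{-1}$ opening only area 1 and an action $z^{+1}$ opening only area 2. Suppose that $N=\infty$, or that the game is acyclic and $N\ge2k$. Then $z^b$ has value $\Gamma_N$ if $b$ is winning at $(q,t)$, and every other action has value less than $\Gamma_N$.*

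*Proof.* Both areas will have the same function $R$, with range $[0,7]$. We measure stocks by $u_i=R(x_i)-3$ and escapements by $v_i=R(z_i)-3$. These lie in $[-3,4]$, and a harvest earns $u_i-v_i$. We define the growth laws in these coordinates first, and then choose $R$ so that they are concave in the original ones.

**Step 1: the weathers.** Let $\delta=1/(1000k)$ and $\langle q,t\rangle=\delta(4q+t)$, so that $0<\langle q,t\rangle\le0.005$. Define
$$A_0=\{\xi:0.4\le|\xi|\le0.6\},$$
$$A=A_0\ \cup\ \bigcup_q\{\langle q,t\rangle:t\in[0,1]\}\ \cup\ \bigcup_{q,b}\{b+\langle q,t\rangle:t\in I_{q,b}\}.$$
The set $A$ consists of at most $3k+2$ closed intervals, at least $3\delta$ apart. For a nonempty closed set $Y$, let $\chi_Y(v)=\min\{1,\operatorname{dist}(v,Y)/\delta\}$.

A weather is a triple $(J,\lambda,\mu)$, where $J$ is an interval. There are three kinds.

- The *choice weather* is $([0,0.01],1,0)$.
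- Each edge $(q',\lambda,c)$ of $(q,b)$ gives an *edge weather* with the same $\lambda$ and
$$J=\{b+\langle q,t\rangle:t\in[0,1]\},\qquad \mu=(1-\lambda)b+\delta(4q'+c-4\lambda q).$$
It satisfies
$$\lambda\,(b+\langle q,t\rangle)+\mu=b+\langle q',\lambda t+c\rangle.\tag{3}$$
- For each multiple $a$ of $0.01$ in $[-2,2]$ and each $\lambda\in\{1,\frac{11}{10}\}$ there is an *audit*. It has $J=[a-0.01,a+0.01]$ and a number $\mu\in[-\frac12,\frac12]$ chosen so that $\lambda a+\mu\in\mathbb Z+\frac12$.

Every weather has $|\mu|\le\frac12$. Set
$$H=4(|W|+3k+2)(2|W|)^{17},\quad \theta=\frac{K(1-\alpha)}{1000H},\quad \gamma=\frac{\theta\delta}{5},\quad \beta=(1-\alpha)\gamma .$$
On $[-2,2]$, the growth laws under $(J,\lambda,\mu)$ are
$$\varphi_1(v)=1+\mu+\lambda v+\gamma\chi_J(v)-\beta\chi_A(v),\qquad \varphi_2(v)=1-\mu+\lambda v.\tag{4}$$
Extend them to be constant on $[2,4]$ and linear on $[-3,-2]$, with $\varphi_i(-3)=-3$. The $\gamma$ term will charge nature for using a weather out of place. The $\beta$ term will charge the manager for leaving $A$.

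Each of these $2|W|$ maps satisfies
$$v+\tfrac14\le\varphi(v)\le3.71\qquad(-2\le v\le2).\tag{5}$$
Its slopes on $[-2,2]$ lie within $2\theta/5$ of $\lambda$, so any two have ratio at most $1+\theta$. Its slope on $[-3,-2]$ is at least $1.25$, which exceeds all of them.

**Step 2: regularity.** Let $B$ be the smallest set that contains the breakpoints in $(-2,2)$ of all the maps $\varphi$, and that contains every $\varphi(u)$ whenever it contains $u\in(-2,2)$. There are at most $4(|W|+3k+2)$ initial points. By (5), at most 16 maps can be applied in succession. Thus $B\subset(-2,4)$ and $|B|\le H$.

Let $\Psi$ be the piecewise linear function on $[-3,4]$ with $\Psi(-3)=0$ and initial slope 1, whose slope is divided by $(1+\theta)^{\lceil4u+8\rceil}$ at each $u\in B$. It is increasing and concave. Put
$$m=\Psi(4)\le7,\qquad R=\Psi^{-1}+3,\qquad f=\Psi\circ\varphi\circ\Psi^{-1}.$$
Each $f$ is nondecreasing and vanishes at 0. Its slope at $\Psi(u)$ is
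$$\Psi'(\varphi(u))\cdot\varphi'(u)\cdot\frac1{\Psi'(u)}.$$
When $u<2$ crosses a point outside $B$, none of the three factors increases. When $u<2$ crosses a point of $B$, we have $\varphi(u)\in B$, so the product is multiplied by at most
$$(1+\theta)^{-\lceil4\varphi(u)+8\rceil+1+\lceil4u+8\rceil}.$$
This is at most 1 by (5). For $u>2$ the slope is zero. Hence $f$ is concave.

The function $R$ is convex, with slopes in $[1,(1+\theta)^{24H}]$. Therefore
$$\tau\le7\big((1+\theta)^{24H}-1\big)\le7\cdot48H\theta<K(1-\alpha),$$
and (1) holds. All these data have polynomial size and can be computed in polynomial time.

Let $x(q,t)$ be the state with $u=(1+y,1-y)$, where $y=\langle q,t\rangle$. Let $z^b$ be the action with $v=(y+b,-y-b)$. It opens the stated area only, and its net profit is $2-K$.

**Step 3: a winning choice guarantees $\Gamma_N$.** The manager keeps escapements of the form $(\xi,-\xi)$ with $|\xi|\le2$. By (4), the next stocks are
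$$u=(1+y+e,\ 1-y),\qquad y=\lambda\xi+\mu,\qquad e=\gamma\chi_J(\xi)-\beta\chi_A(\xi).$$
The *default move* leaves the smaller coordinate unharvested and cuts the other to the negative of it. Since $|y|\le2.7$, the smaller coordinate lies in $[-2,2]$. So the default move is always available, preserves the form of the escapement, and nets $2-K+e$. If $N$ is finite, the manager empties both areas in the last year and nets $8-2K+e$. It therefore suffices to keep the discounted sum of the terms $e$ nonnegative.

Call $\xi$ *good* if one of the following holds:

- $\xi\in A_0$;
- $\xi=\langle q,t\rangle$ and the manager wins from $(q,t)$;
- $\xi=b+\langle q,t\rangle$ and $b$ is winning at $(q,t)$.

A winning first choice produces a good $\xi$. Good points lie in $A$, so $e\ge0$ there. Suppose that $\xi$ is good and nature plays a weather with $\chi_J(\xi)<1$.

- For the choice weather, $\xi$ must be some $\langle q,t\rangle$. Then $e=0$ and $y=\xi$, and the manager plays $z^b$ for a winning $b$.
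- For an edge weather, $\xi$ must be $b+\langle q,t\rangle$, where $(q,b)$ is the source of that edge. Then $e=0$, and by (3) the default move leads to $\langle q',\lambda t+c\rangle$. This position is winning because $b$ was.
- For an audit, $|\xi|\le1.005$ puts $y$ within $0.02$ of $\pm\frac12$ or $\pm\frac32$. The default move leads into $A_0$.

In each case the new $\xi$ is good.

If nature ever plays a weather with $\chi_J(\xi)=1$, then on the first such occasion $e=\gamma$. From then on the manager uses default moves, and all later terms satisfy $e\ge-\beta$. Since $\gamma-\alpha\beta/(1-\alpha)>0$, the discounted sum is again nonnegative.

**Step 4: nature's bound.** Now let the manager act arbitrarily. In year $n$ write $X_n=u_1+u_2$ and $Z_n=v_1+v_2$, and put
$$L_n=2\alpha-\alpha X_{n+1}+Z_n .$$
Here and in the sums below, $n$ ranges over $0\le n\le N-2$, or over all $n\ge0$ if $N=\infty$.

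Given any escapement $v$, nature can play an audit whose interval contains the point of $[-2,2]$ nearest to $v_1$. By (4) and the way the maps were extended,
$$X_{n+1}\le2+\lambda Z_n-\beta\chi_A(v_1).$$
Taking $\lambda=1$ if $Z_n\ge0$, and $\lambda=\frac{11}{10}$ otherwise, gives
$$L_n\ge\eta|Z_n|+\alpha\beta\chi_A(v_1).\tag{6}$$
We call this reply *auditing*.

Consider any play in which $L_n\ge\eta|Z_n|$ for all $n$, and let $\Delta=\sum\alpha^nL_n$. We claim that its total profit $P$ satisfies
$$P\le\Gamma_N-\tfrac12\Delta-K\sum\alpha^n\,\mathbf 1[\text{both areas are opened in year }n].\tag{7}$$

If $N$ is finite, the last year nets at most $\sum_i\max\{0,u_i+3-K\}$. This is always at most $X_{N-1}+6$. It equals $X_{N-1}+6-2K$ when $X_{N-1}\ge1$, because (5) then gives $u_i\ge-2.71$. Summing the revenues $X_n-Z_n$, and using $X_0=2$ and the definition of $L_n$, we obtain
$$P\le\Gamma_N-\Delta-K\sum\alpha^n\mathbf 1[\text{both opened}]+K\sum\alpha^n\mathbf 1[\text{none opened}]+2K\alpha^{N-1}\mathbf 1[X_{N-1}<1].$$
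The last term is absent if $N=\infty$.

If $X_n<1$, then $n\ge1$ and
$$L_{n-1}\ge\max\{\eta|Z_{n-1}|,\ \alpha-|Z_{n-1}|\}\ge\eta/2 .$$
If $X_n\ge1$ and no area is opened in a year $n\le N-2$, then $Z_n\ge1$ and $L_n\ge\eta$. So year $n$ contributes at most $(4K/\eta)\alpha^n(L_{n-1}+L_n)$ to the last two terms, where we set $L_{-1}=L_{N-1}=0$. These contributions total at most $(8K/\eta)\Delta=\Delta/2$, which proves (7).

In particular, auditing every year holds every action to at most $\Gamma_N$.

**Step 5: every other action falls short.** Call a year $n\le N-2$ *orderly* if exactly one area is opened, $Z_n=0$, and $v_1\in A$. From stocks $(1+y,1-y)$, an orderly year must end at $v=(\xi,-\xi)$ with $\xi=y\pm1$.

Suppose that the first action is not $z^b$ for a winning $b$. If year 0 is orderly, the action is $z^b$ for a choice $b$ that nature can defeat in the register game. As long as the years remain orderly, nature follows its winning strategy in this way.

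- At $\xi=b+\langle q,t\rangle$ it plays the weather of the prescribed edge. By (3), the two candidates for the next $\xi$ are $\langle q',t'\rangle$ and $2b+\langle q',t'\rangle$, where $t'=\lambda t+c$. Only the first lies in $A$.
- At $\xi=\langle q',t'\rangle$ it plays the choice weather. The candidates are $b'+\langle q',t'\rangle$ for $b'=\pm1$. Such a point lies in $A$ exactly when $t'\in I_{q',b'}$.

These replies give $X_{n+1}=2$ and $L_n=0$. The orderly years thus reproduce a play of the register game, with the $j$-th choice made in year $2j-2$. Nature wins that play, so some year is not orderly. In an acyclic game this happens by year $2k-2\le N-2$. From that year on, nature audits.

The first year that is not orderly starts with $X_n=2$. So either both areas are opened, or $Z_n\ne0$, or $v_1\notin A$. By (6) and (7), $P<\Gamma_N$. This holds against every continuation by the manager, including one that attains the value of the first action. $\square$

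### 3.4 On the Computability of Optimal Policies

**Theorem 1.** *There is a regular two-area fishery with separate set-up costs, and a computable sequence of rational states $x^{(n)}$, with the following properties at infinite horizon.*

1. *Every optimal policy opens exactly one area at each $x^{(n)}$, and the set of $n$ for which it opens area 1 is undecidable.*
2. *No optimal policy opens area 1 on a semialgebraic set of states, even if arbitrary real coefficients are allowed.*
3. *It is undecidable, given a rational state $x$, whether $C_\infty(x)\ge(2-K)/(1-\alpha)$.*

*Proof.* Add a node $q_0$ to the game of Lemma 1. Both its intervals are $[0,1]$. Choice $+1$ leads to $q_-$ and choice $-1$ leads to $q_+$, with $t$ unchanged. Apply Lemma 2 and put $x^{(n)}=x(q_0,t_n)$.

Since $E_+$ and $E_-$ are disjoint, at least one choice is winning at $(q_0,t_n)$. The optimal actions at $x^{(n)}$ are therefore exactly the $z^b$ with $b$ winning. For $n\in E_-$ only $b=-1$ is winning, and for $n\in E_+$ only $b=+1$ is. The set in part 1 thus contains $E_-$ and avoids $E_+$, so it is undecidable.

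The preimage of a semialgebraic set under the piecewise linear map $t\mapsto x(q_0,t)$ is a finite union of intervals. Since $t_n$ is decreasing, the set in part 1 would then be finite or cofinite, and hence decidable. This proves part 2.

Finally, $C_\infty(x(q_+,t_n))\ge\Gamma_\infty$ if and only if $n\notin E_+$, which proves part 3. $\square$

## 4 Complexity

At a finite horizon, the same construction locates the point where exact solution becomes intractable.

**Theorem 2.** *Let the input be a regular fishery with separate set-up costs, a rational state, and a horizon $N$ written in unary. For one area, an optimal first action can be found in polynomial time. For two areas, it is PSPACE-hard to decide which area to open, even when the optimal first action is unique and opens exactly one area.*

*Proof.* With one area, induction in (2) shows that $C_n$ is nondecreasing: from a larger stock the manager can copy either a closure or a choice of escapement. Nature may therefore be replaced by the deterministic law $F=\min_wf(\cdot,w)$.

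Let $Y$ consist of 0 and the breakpoints of $R\circ F^j$ for $0\le j\le N$. Since $F$ is monotone and piecewise linear, $Y$ has polynomial size and can be computed in polynomial time.

Take an optimal plan, and suppose that one of its harvests ends at $z\notin Y$. Hold the other harvest dates and escapements fixed. Up to a positive factor, the profit depends on $z$ through $-R(z)+\alpha^jR(F^j(z))$, where $j$ is the wait until the next harvest. The second term is absent for the last harvest. This function is affine near $z$, so by optimality it is constant on that piece.

Lower $z$ to the next point of $Y$. The following harvest cannot shrink to zero along the way, since that would save a set-up cost and beat the optimum. Repeating this, we find an optimal plan that only harvests to points of $Y$. Such a plan is a longest path in an acyclic graph on the pairs (year, point of $Y$).

For two areas we use subset-sum games. An instance lists pairs of natural numbers $U_1,V_1,\dots,U_r,V_r$ and a target $T$, all in binary. The players choose one number from each pair in order, nature from the $U_j$ and the manager from the $V_j$. The manager wins if the sum is $T$. Deciding the winner is PSPACE-complete [6].

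Divide all the numbers by a common integer so that their total and $T$ are at most $\frac12$. The instance then becomes an acyclic register game on nodes indexed $0,\dots,r$, started at $t=0$, with all multipliers equal to 1.

- At node 0, both intervals are $[0,\frac12]$, and nature's edges to node 1 add an element of $U_1$.
- At node $j$ with $0<j<r$, both intervals are $[0,\frac12]$. The choice selects $v\in V_j$, and nature's edges to node $j+1$ add $v$ plus an element of $U_{j+1}$.
- At node $r$, the choice selecting $v\in V_r$ has interval $\{T-v\}\cap[0,1]$ and no edges.

Given a PSPACE language and an input, build one such game for membership and another for non-membership. Add a root whose two choices lead to the two games. Exactly one choice at the root is winning, and Lemma 2 with $N=2k$ completes the reduction. $\square$

Theorems 1 and 2 concern exact optimality. The loss from a wrong action can be very small, so they do not conflict with the convergence of the discretization in [5, Section 4]. The next section gives a setting in which relative approximation is impossible as well.

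## 5 Case Study: Linear Growth and Joint Set-up Costs

Lemma 2 uses separate set-up costs and a marginal cost that varies slightly with the stock. With more areas, either feature can be removed.

### 5.1 Management Problem Formulation

Take $K=1$ and $m=3$. Call a fishery *linear* if $R_i(x)=x$ and $f_i(z,w)=\min\{w_iz,m\}$, with rational multipliers $w_i\ge0$. A linear fishery is regular, with $\tau_i=0$. Opening an area is profitable only if its stock exceeds 1.

For six areas, write $y_i=-\log_2x_i$. Before any harvest, and below the cap, a weather adds a fixed vector to $y$. All stocks are at most 1 exactly when $y\ge0$. Let $\omega=\log_2(3/2)$, an irrational number in $(0,1)$. Vectors with entries in $\mathbb Z+\omega\mathbb Z$ correspond to rational stocks and multipliers.

Form one program from $M_+$, $M_-$ and an idle start instruction that may branch to either machine. Number its instructions $1,\dots,k$. By inserting further idle instructions, we may assign each instruction $\ell$ to a counter $j(\ell)$ so that it touches no other counter and consecutive instructions are assigned to different counters.

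Write $y=(n_1,n_2,P_1,P_2)$ with $P_j\in\mathbb R^2$, and let $T_\ell=(3\ell,\,3(k+1-\ell))$. We say that $y$ *encodes* the configuration $(\ell,n_1,n_2)$ if, for $j=1,2$,
$$P_j=(r_j,1-r_j)+\mathbf 1[j=j(\ell)]\,T_\ell,\qquad r_j\in[0,1],\qquad r_j-n_j\omega\in\mathbb Z .$$

Consider a branch $\ell\to\ell'$ with $j=j(\ell)$. For each $\zeta$ in the table we create a weather that adds $\nu$ to $n_j$, adds $(\zeta,-\zeta)-T_\ell$ to $P_j$, and adds $T_{\ell'}$ to $P_{3-j}$.

| Branch | $\nu$ | $\zeta$ |
|---|---|---|
| increment | $1$ | $\omega$ or $\omega-1$ |
| decrement | $-1$ | $-\omega$ or $1-\omega$ |
| counter is zero | $0$ | $1$ or $-1$ |
| idle | $0$ | $0$ |

Let $w^+$ and $w^-$ be the weathers of the start instruction that lead to $M_+$ and $M_-$.

**Lemma 3.** *Let $y$ encode a configuration. Every weather that keeps $y\ge0$ performs a legal step of the program and produces an encoding of the result. Every legal step is performed by some such weather.*

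*Proof.* Let $\ell_0$ be the current instruction, and apply a weather of instruction $\ell$, with $j=j(\ell)$. If $j\ne j(\ell_0)$, the entries of the new $P_j$ sum to $1-3(k+1)<0$. Otherwise the new $P_j$ is $(r,1-r)$, where
$$r=r_j+\zeta+3(\ell_0-\ell).$$
Since $r_j+\zeta\in[-1,2]$, this pair is nonnegative exactly when $\ell=\ell_0$ and $r_j+\zeta\in[0,1]$.

For an increment, a decrement or an idle step, some listed $\zeta$ meets this condition. A decrement also requires $n_j\ge1$. The zero branch is available exactly when $r_j\in\{0,1\}$, and by the irrationality of $\omega$ this means $n_j=0$. In all cases $\zeta-\nu\omega\in\mathbb Z$, so the result is an encoding. $\square$

If the machine runs forever, nature therefore has a weather sequence that keeps all six stocks at most 1. By monotonicity, it does so whatever the manager harvests.

If the machine halts and the manager leaves these areas alone, some stock exceeds 1 within a bounded number of years. Only finitely many weather sequences have that length, so the excess is bounded below by a positive number. We then say that *an excess is forced*.

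### 5.2 Optimal Policy

**Theorem 3.** *At infinite horizon the following hold.*

1. *There is a linear six-area fishery with separate set-up costs for which it is undecidable, given a rational state $x$, whether $C_\infty(x)>0$. Hence no algorithm approximates $C_\infty$ within any multiplicative factor.*
2. *There is a linear eight-area fishery with separate set-up costs in which every optimal policy opens area 7 on an undecidable set of rational states.*
3. *There is a regular eight-area fishery with a joint set-up cost in which every optimal policy harvests on an undecidable set of rational states.*

*Proof.* For part 1, start from an encoding of the initial instruction of $M_+$ with counters $(2^n,0)$. Such a state is computable from $n$. If $n\notin E_+$, nature keeps all stocks at most 1, and $C_\infty=0$. If $n\in E_+$, an excess is forced. The manager waits for it and empties that area, so $C_\infty>0$.

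For parts 2 and 3, let the first six areas encode the start instruction with counters $(2^n,0)$. Area 7 has $R_7(x)=x$ and initial stock 2. Its growth is capped linear, with multiplier 0 under $w^+$ and $1/\alpha$ under every other weather. Its total discounted revenue is thus at most 2.

In part 2, area 8 has initial stock 1. Its multiplier is $1+1/\alpha$ under $w^+$ and 1 otherwise.

In part 3, put $\varepsilon=(1-\alpha)/2$ and change the revenues of the first six areas to $R_i(x)=\varepsilon\max\{x-1,0\}$. Area 8 has initial stock $\varepsilon$, with
$$R_8(x)=\max\{x-\varepsilon,0\},\qquad f_8(z,w)=\Big(1+\varepsilon+\frac{\mathbf 1[w=w^+]}{\alpha}\Big)\min\{z/\varepsilon,1\}.$$
All $\tau_i$ are at most $\varepsilon$, so this fishery is regular. In every year after year 0, cutting area 8 to $\varepsilon$ covers the set-up cost. In both models, therefore, an excess in one of the first six areas can be harvested at a profit.

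Say that the first action *acts* if it opens area 7 (in part 2) or opens any area (in part 3). Otherwise it *waits*. We prove four bounds.

*If $n\notin E_+$, every waiting action has value at most 1.* Nature plays $w^+$ and then follows the infinite run of $M_+$. Area 7 is wiped out, and the first six areas never yield a profit. Area 8 yields a discounted net profit of at most $\alpha\cdot(1/\alpha)=1$.

*If $n\notin E_-$, every acting action has value at most 1.* Nature plays $w^-$ and then follows the infinite run of $M_-$. Area 7 brings at most 2, and a cost of 1 is paid in year 0. The other areas bring at most their own set-up costs in part 2. In part 3 they bring nothing in year 0 and at most the set-up cost in any later year.

*If $n\in E_+$, harvesting nothing has value greater than 1.* If the first weather is not $w^+$, the manager empties area 7 in year 1, for a discounted profit of $2-\alpha>1$. If it is $w^+$, the manager collects a discounted profit of 1 from area 8. An excess is then forced, because $M_+$ halts.

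*If $n\in E_-$, emptying area 7 has value greater than 1.* This action nets 1 at once. If the first weather is $w^+$, area 8 yields a further 1. Otherwise an excess is forced, because either the first weather is illegal or $M_-$ halts.

Every optimal policy therefore acts when $n\in E_-$ and waits when $n\in E_+$. The set of $n$ for which it acts is undecidable. $\square$

## 6 Conclusions

The threshold theorem of [5] cannot be extended, under its own hypotheses, to a computable description of optimal infinite-horizon policies for two areas. This holds even when the areas share nothing but the weather. At finite horizons, the same step turns a polynomial-time problem into a PSPACE-hard one. With a joint set-up cost and eight areas, no optimal $(\sigma,S)$ policy with a decidable region $\sigma$ need exist.

In the two-area example, the worst-case criterion is responsible. Under any fixed weather distribution, with independent years, the same fishery splits into two one-dimensional problems. The game formulation removes the need to estimate probabilities, but it couples areas that are otherwise independent.

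Our examples are engineered. They do not show that a fitted halibut model is hard, and they do not rule out additive approximation. We leave open whether two areas suffice when the marginal cost is exactly constant, or when the set-up cost is purely joint.
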